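# Safe Data Integration When the Valid External Information Is Unknown: A Distortion–Rate Law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Summaries from external studies can sharpen an internal regression analysis, but it is rarely known which of them apply to the internal population. Call an estimator safe if its quadratic risk never exceeds that of the internal maximum likelihood estimator. We determine, in the Gaussian limit experiment, how much of the oracle's risk reduction a safe estimator can guarantee. Let $\Lambda$ be the covariance reduction offered by a set of summaries, $r$ its effective rank, and $D_\Lambda$ the distortion–rate function of $N(0,\Lambda)$. For any list of $N$ candidate sets, however correlated or overlapping, we construct one safe estimator that gains at least $D_\Lambda(\log N)/100$ whenever a candidate with $r\ge3$ is valid or nearly valid. For $K$ studies of a common reduced model with least favorable reports, no estimator can guarantee more than $52D_\Lambda(\log K)$ under near validity. Under exact validity, the best guarantee in that problem is $D_\Lambda(\log K)+O(r^{-1/3}\operatorname{tr}\Lambda)$, with or without safety. As $r\to\infty$, the whole oracle gain is attainable there if and only if the $\lceil\log K\rceil$ largest eigenvalues of $\Lambda$ carry a vanishing share of its trace. Under regularity conditions, the main bounds carry over to regression models with fixed numbers of parameters and constraints.

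## 1. Introduction

An internal study with individual-level data often has access to published fits of less detailed models. If those fits come from the same population, they can be written as moment constraints, and constrained maximum likelihood (CML) improves on the internal maximum likelihood estimator (MLE) (Imbens and Lancaster 1994; Chatterjee et al. 2016). Under population heterogeneity only some constraints are valid. Zhai and Han (2022) proposed a penalized CML (PCML) estimator that selects them, study by study or component by component. At each fixed distribution it is as efficient as an oracle that knows the valid set.

This oracle property is not uniform. A consistent selector cannot detect biases of order $n^{-1/2}$, so its maximal risk relative to the MLE diverges (Leeb and Pötscher 2008). An analyst would like an estimator that never loses to the MLE and that approaches the oracle whichever set is valid. The question is most pressing with many, possibly redundant, studies, a setting that Zhai and Han (2022) left open.

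Existing work addresses parts of this question. James–Stein shrinkage gives safe use of a given set of restrictions (Hansen 2016; Cheng, Liao, and Shi 2019; Han, Li, and Taylor, in press), and Wang and Lin (2026) also accommodate several sources. Multiple shrinkage estimators are safe for several targets (George 1986; Bhagwat, Strawderman, and George 2026), but to our knowledge the best gain that can be guaranteed at every target has not been identified. Aggregation competes with the best of $N$ affine estimators up to a multiple of the noise variance times $\log N$ (Leung and Barron 2006; Dalalyan and Salmon 2012; Bellec 2018). Those bounds do not give safety, and they promise no gain once the remainder exceeds the oracle's gain. Chakraborty and Maity (2026) studied the cost of not knowing the source biases at the level of convergence rates, which is too coarse to separate the MLE from the oracle when both converge at rate $\sqrt n$.

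We show that the answer is given by Shannon's distortion–rate function. First, we construct a safe estimator with an oracle inequality for an arbitrary weighted list of candidate sets. Second, for studies that report a common reduced model, we show that this inequality has the right order and we find the exact leading term for large effective rank. For example, suppose that $\Lambda$ has $r\ge3$ equal nonzero eigenvalues and one of $K$ such studies is valid. Then a safe estimator keeps the fraction $(1-2/r)K^{-2/r}$ of the oracle gain. For $r=20$ and $K=100$ this exceeds 56%, whereas the convexity bound for an average of $K$ James–Stein estimators gives 0.9%. Third, we find the threshold at which the whole oracle gain becomes attainable. Last, we transfer the bounds to the regression model.

The main new tool is a Hardy-type inequality for arbitrary arrangements of affine subspaces (Lemma 2). In the classical inequality with several inverse-square poles, the poles must share a single constant (Felli, Marchini, and Terracini 2007). Our potentials are bounded, and they share entropy instead.

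## 2. The Proposed Method

### 2.1. Setting and Notation

The internal study observes $n$ independent copies of $(Y,X,Z)$, with conditional density $f(Y\mid X,Z;\beta_0)$, $\beta_0\in\mathbb R^q$, and an unspecified covariate distribution. External study $k=1,\dots,K$ reports the root $\theta_k$ of its own score equation, with score $h_k$ and negligible uncertainty. Put
$$U_k(X,Z;\beta,\theta_k)=\int h_k(y,X;\theta_k)f(y\mid X,Z;\beta)\,dy.$$
Stack these functions into $g(X,Z;\beta)\in\mathbb R^d$, and let $\gamma=Eg(X,Z;\beta_0)$ be the bias of the constraints.

Let $\tilde\beta$ be the MLE and $\tilde\gamma=n^{-1}\sum_i g(X_i,Z_i;\tilde\beta)$. Write $S$ for the Fisher information, $G=E\,\partial g/\partial\beta^T$ and $\Omega=\operatorname{var}g$. Under standard conditions $\sqrt n(\tilde\beta-\beta_0,\tilde\gamma-\gamma)$ is asymptotically normal with covariance
$$\Xi=\begin{pmatrix}S^{-1}&B^T\\ B&\Sigma\end{pmatrix},\qquad B=GS^{-1},\quad \Sigma=GS^{-1}G^T+\Omega .$$
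Until Section 4 we work in the corresponding Gaussian experiment,
$$(\tilde b,\tilde\eta)\sim N\{(b,\eta),\Xi\},\qquad b\in\mathbb R^q,\ \eta\in\mathbb R^d. \tag{1}$$
Here $b$ is the local version of $\beta_0$ and $\eta=\sqrt n\gamma$. The matrix $\Xi$ may be any known covariance matrix with nonsingular upper left block.

Redundancy can make $\Sigma$ singular. The projection of $\tilde\eta$ on the null space of $\Sigma$ is then nonrandom, and we treat it as a known constant on which estimators may depend.

The *gain* of an estimator $\hat b$ is
$$\mathcal G(\hat b;b,\eta)=\operatorname{tr}S^{-1}-E\|\hat b-b\|^2 .$$
The estimator is *safe* if its gain is nonnegative for all $(b,\eta)$.

### 2.2. The Oracle Gain and the Distortion–Rate Function

A *candidate* is a set $A\subset\{1,\dots,d\}$ whose block $\Sigma_A$ of $\Sigma$ is nonsingular. With $B_A$ the corresponding rows of $B$, put
$$v_A(y)=B_A^T\Sigma_A^{-1}y_A,\qquad \Lambda_A=B_A^T\Sigma_A^{-1}B_A .$$
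The CML estimator based on $A$ corresponds to $\tilde b-v_A(\tilde\eta)$. If $\Omega_A$ is nonsingular, then $\Lambda_A=S^{-1}-(S+G_A^T\Omega_A^{-1}G_A)^{-1}$. This is the covariance reduction in Theorem 5 of Zhai and Han (2022).

We omit the index $A$ when it is clear. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $\Lambda$, and fix orthonormal eigenvectors $e_j$. The *effective rank* is $r=\operatorname{tr}\Lambda/\lambda_1$, with $r=0$ if $\Lambda=0$. Define
$$z_j(y)=\lambda_j^{-1/2}e_j^Tv_A(y),\qquad \zeta_j=z_j(\eta).$$
The $z_j(\tilde\eta)$ are independent $N(\zeta_j,1)$ variables, and the CML estimator has gain
$$\textstyle\sum_j\lambda_j(1-\zeta_j^2). \tag{2}$$
We call $A$ *valid* if $\eta_A=0$, in which case (2) is the *oracle gain* $\operatorname{tr}\Lambda$. We call $A$ *nearly valid* if $\max_j|\zeta_j|\le1/2$, so that each canonical component of the bias is at most half a standard error.

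For $R\ge0$, the distortion–rate function of $N(0,\Lambda)$ is
$$D_\Lambda(R)=\min\Big\{\sum_j\lambda_je^{-2R_j}:R_j\ge0,\ \sum_jR_j\le R\Big\}=\sum_j\min(\lambda_j,\nu), \tag{3}$$
where $\nu\le\lambda_1$ solves $\sum_j\log_+(\lambda_j/\nu)=2R$ (Cover and Thomas 2006, chap. 10). We also use
$$\ell(T)=\sum_j\log(1+T\lambda_j),\qquad Q_\Lambda(R)=\sup_{T>0}\frac{\ell(T)-2R}{T},\qquad \omega_\Lambda(R)=\frac{\sum_{j\le\lceil R\rceil}\lambda_j}{\operatorname{tr}\Lambda}.$$
The function $\ell(T)-T\ell'(T)$ increases from $0$ to $\infty$. Hence for $R>0$ the supremum is attained at a unique $T$, at which $Q_\Lambda(R)=\ell'(T)$ and $T\operatorname{tr}\Lambda\ge\ell(T)>2R$.

### 2.3. The Safe Estimator

Choose a finite list of candidates, weights $w_A>0$ with $\sum_Aw_A\le1$, and $\varepsilon\in(0,1/3]$. Also choose numbers $R_A\ge0$, the *default* being $R_A=\log(1/w_A)$. For a candidate with $r>2$, set
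$$R^*=R_A+\log\frac1\varepsilon+2\log\frac r{r-2}. \tag{4}$$
Let $T$ attain $Q_\Lambda(R^*)$. Since $T\operatorname{tr}\Lambda>2$, there is a unique $t>0$ with $\sum_j\lambda_j/(1+t\lambda_j)=2/T$. Define
$$\kappa_j=\frac{\lambda_j}{1+T\lambda_j},\qquad a_j=\kappa_j+\frac{T\lambda_j^2}{(1+t\lambda_j)^2\{1+(t+T)\lambda_j\}},$$
$$V_A(y)=\frac{\ell(T)-2R^*}{T}+\sum_ja_j\{1-z_j(y)^2\}. \tag{5}$$
The first term in (5) equals $Q_\Lambda(R^*)=\sum_j\kappa_j$. If $r\le2$, set $V_A=0$. The candidates are combined through
$$V(y)=\frac1{1+\varepsilon}\max_{\rho\in\mathcal P}\sum_A\rho_AV_A(y),\qquad \mathcal P=\Big\{\rho:0\le\rho_A\le w_Ae^{R_A},\ \sum_A\rho_A\le1\Big\}. \tag{6}$$
With the default $R_A$, this is simply $\max_AV_A^+/(1+\varepsilon)$.

We seek an estimator whose unbiased estimate of gain is at least $V$. Let $W$ be a Brownian motion in $\mathbb R^q$ with $\operatorname{var}W_s=8sI$, and put
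$$u_s(y)=E\exp\int_0^sV(y+BW_\sigma)\,d\sigma,\qquad \psi_\tau(y)=\frac2\tau\int_0^\tau\nabla_x\log u_s(y+Bx)\Big|_{x=0}ds. \tag{7}$$
The proposed estimator is $\hat b_\tau=\tilde b+\psi_\tau(\tilde\eta)$ with $\tau$ large.

### 2.4. Group-wise and Component-wise Candidates

Group-wise integration uses unions of whole studies as candidates, and component-wise integration uses arbitrary sets of constraints. Within a candidate, linearly redundant constraints are removed. A natural weight for a candidate that omits $s$ of the $K$ studies is $w_A^{-1}=(K+1)\binom Ks$, and similarly for components. The two lists can be merged by halving all weights, which adds only $\log2$ to each default $R_A$.

## 3. Properties of the Proposed Method

### 3.1. Safety and an Oracle Inequality

Our first result places no restriction on the number of studies, their models, or the correlation and overlap between candidates. All proofs are in the Appendix.

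**Theorem 1 (Safe Oracle Inequality).** *In experiment (1) there is an estimator $\hat b$ such that, for all $(b,\eta)$ and all $\rho\in\mathcal P$,*
$$\mathcal G(\hat b;b,\eta)\ge\frac1{1+\varepsilon}\sum_{A:\,r_A>2}\rho_A\sum_j\kappa_{Aj}\Big\{1-\big(1+\sqrt{6/r_A}\big)\zeta_{Aj}^2\Big\}. \tag{8}$$
*The explicit estimator $\hat b_\tau$, $\tau\ge2$, satisfies (8) up to an error $C\tau^{-1}\log\tau$, where $C$ depends only on $q$ and $\max_A\operatorname{tr}\Lambda_A$. The estimator $\hat b$ is safe. With the default $R_A$ it also has the following properties.*

*(i) If $A$ is valid and $r=r_A>2$, then*
$$\mathcal G\ge\frac{Q_{\Lambda_A}(R_A^*)}{1+\varepsilon}\ge\frac{\varepsilon^{2/r}(1-2/r)^{4/r}}{e(1+\varepsilon)}\,D_{\Lambda_A}\Big(\log\frac1{w_A}\Big). \tag{9}$$

*(ii) If $\varepsilon=1/3$, $A$ is nearly valid and $r_A\ge3$, then $\mathcal G\ge D_{\Lambda_A}\{\log(1/w_A)\}/100$.*

Inequality (8) has the same bias–variance form as (2). The condition $r>2$ is the usual trace condition for James–Stein shrinkage toward a single set of restrictions. The constant in (9) is at least $1/33$ for $\varepsilon=1/3$ and $r\ge3$, and it tends to $1/e$ when $r\to\infty$ and $\varepsilon=1/r$.

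Other choices of $R_A$ exploit redundancy. Let the candidates be the $K$ single studies, each with $r_k\ge3$, and take $w_k=1/K$, $R_k=\log(1/\alpha)$ and $\varepsilon=1/3$. If at least a fraction $\alpha$ of the studies is valid, the uniform distribution on them belongs to $\mathcal P$. The gain is then at least the average of $D_{\Lambda_k}\{\log(1/\alpha)\}/33$ over the valid studies, no matter how large $K$ is.

### 3.2. The Best Attainable Gain

Suppose now that all $K$ studies fit the same reduced model. Each report can then be compared with one internal estimate of the reduced-model parameter. The Gaussian experiment becomes
$$(\tilde b,\tilde\vartheta)\sim N\left\{(b,\vartheta),\begin{pmatrix}S^{-1}&B_0^T\\B_0&\Sigma_0\end{pmatrix}\right\},\qquad\tilde\eta=(\tilde\vartheta-c_1,\dots,\tilde\vartheta-c_K), \tag{10}$$
where $\Sigma_0$ is nonsingular and the $c_k$ are the known, locally rescaled reports. Study $k$ is valid when $\vartheta=c_k$. All studies share the matrix $\Lambda=B_0^T\Sigma_0^{-1}B_0$, which we assume to be nonzero.

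The gain that can be guaranteed when some unknown study is valid is
$$\Gamma(K)=\inf_{c_1,\dots,c_K}\ \sup_{\hat b}\ \inf_{b,\ \vartheta\in\{c_1,\dots,c_K\}}\mathcal G .$$
Let $\Gamma_{\rm safe}(K)$ be the same quantity with $\hat b$ restricted to safe estimators. Let $\Gamma'(K)$ and $\Gamma'_{\rm safe}(K)$ be the versions whose inner infimum runs over all $\vartheta$ at which some study is nearly valid.

**Theorem 2 (Distortion–Rate Law).** *In experiment (10), let $K\ge1$ and $D=D_\Lambda(\log K)$.*

*(i) For a universal constant $C$,*
$$D-Cr^{-1/3}\operatorname{tr}\Lambda\le\Gamma_{\rm safe}(K)\le\Gamma(K)\le D+5r^{-1/3}\operatorname{tr}\Lambda .$$

*(ii) If $r\ge3$, then $D/100\le\Gamma'_{\rm safe}(K)\le\Gamma'(K)\le52D$.*

*(iii) If $\Lambda$ has $r\ge3$ nonzero eigenvalues, all equal to $\lambda$, then $\Gamma_{\rm safe}(K)\ge(1-2/r)D=(r-2)\lambda K^{-2/r}$.*

Part (ii) shows that Theorem 1(ii) is sharp up to a universal constant, for every spectrum with $r\ge3$ and every $K$. Part (i) shows that, for large $r$, safety costs a vanishing fraction of the oracle gain. The remaining loss, $\operatorname{tr}\Lambda-D$, is the price of not knowing which study is valid.

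The result has a simple interpretation. The oracle removes a $N(0,\Lambda)$ component of the internal sampling error. A least favorable collection of $K$ reports can imitate the part of this component that is describable in $\log K$ nats, and only the remainder can be removed.

### 3.3. When the Oracle Gain Is Attainable

**Corollary 1 (Oracle Threshold).**

*(i) Consider a sequence of experiments (1), each with a list of $N\ge3$ candidates having $\Lambda_A\ne0$. If $\max_A\omega_{\Lambda_A}(\log N)\to0$, then there are safe estimators with $\mathcal G\ge\{1-o(1)\}\operatorname{tr}\Lambda_A$, uniformly over all listed $A$ and all parameters at which $A$ is valid.*

*(ii) In a sequence of experiments (10) with $K\ge3$ and $r\to\infty$, the following statements are equivalent:*
$$\Gamma_{\rm safe}(K)/\operatorname{tr}\Lambda\to1;\qquad\Gamma(K)/\operatorname{tr}\Lambda\to1;\qquad\omega_\Lambda(\log K)\to0 .$$

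Since $\omega_\Lambda(R)\le\lceil R\rceil/r$, the condition $\log N=o(\min_Ar_A)$ is sufficient in (i). The number of candidates can therefore be nearly exponential in the effective rank.

## 4. Implementation in the Regression Model

Fix $q$, $d$ and the weighted list of candidates. Let $\mathcal M$ be a class of configurations $P$, each consisting of an internal distribution and the external reports. Let $\hat\Xi$ be a positive semidefinite estimator of $\Xi(P)$.

**Assumption 1.** (i) The matrices $\Xi(P)$, $P\in\mathcal M$, lie in a compact set on which the upper left block and every $\Sigma_A$ are nonsingular. (ii) Along every sequence $P_n\in\mathcal M$ with $\Xi(P_n)\to\Xi$, we have $\sqrt n(\tilde\beta-\beta_0,\tilde\gamma-\gamma)\to N(0,\Xi)$ in distribution and $\hat\Xi\to\Xi$ in probability.

This is the usual asymptotic normality, required uniformly. It imposes no separation between valid and invalid constraints.

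In (6), replace $V_A(y)$ by $\min\{1,(2-\|y_A\|/\tau)_+\}V_A^+(y)$, which discards grossly violated candidates. Let $\psi^\circ_\tau$ be the resulting function (7), and define
$$\hat\beta=\tilde\beta+n^{-1/2}\psi_{\tau_n}^\circ(\sqrt n\tilde\gamma;\hat\Xi). \tag{11}$$
We set $\hat\beta=\tilde\beta$ if some $\hat\Sigma_A$ is singular.

For a common reduced model with moment function $U$, let $\tilde\theta$ solve $\sum_iU(X_i,Z_i;\tilde\beta,\theta)=0$, and let $\theta(P)$ be its population value. To obtain the structure (10), use $\tilde\gamma_k=\tilde\theta-\theta_k$ and $\gamma_k=\theta(P)-\theta_k$, and build $\hat\Xi$ from one covariance estimate for $(\tilde\beta,\tilde\theta)$. The converse needs the following condition.

**Assumption 2.** At some $(\beta_0,\theta_0)$ and covariate distribution $F_0$, the regression model is differentiable in quadratic mean with $S$ nonsingular, and $EU=0$. The function $U$ is continuously differentiable in $(\beta,\theta)$ near this point, with an integrable envelope for its derivative. The square matrices $\operatorname{var}U$ and $E\,\partial U/\partial\theta^T$ are finite and nonsingular.

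Write $\mathcal R_{n,L}(P)=E_P\min\{L,n\|\hat\beta-\beta(P)\|^2\}$ for the truncated risk.

**Theorem 3 (Large-Sample Versions).**

*(i) Under Assumption 1, there is a sequence $\tau_n\to\infty$ such that the estimator (11) satisfies, for every $L<\infty$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal M}\big\{\mathcal R_{n,L}(P)-\operatorname{tr}S^{-1}(P)+\mathcal G_{n,L}(P)\big\}\le0 .$$
*Here $\mathcal G_{n,L}(P)\ge0$ is the right side of (8) at $\eta=\sqrt n\gamma$, maximized over $\rho\in\mathcal P$ supported on $\{A:\sqrt n\|\gamma_A\|\le L\}$. For a common reduced model, there is also an estimator satisfying this inequality with $\mathcal G_{n,L}(P)$ replaced by the positive part of the lower bound in Theorem 2(i) when some study is valid, and by zero otherwise.*

*(ii) Under Assumption 2 with $\Lambda\neq0$, there are reports $\theta_k=\theta_0+c_k/\sqrt n$ and local distributions $P_{n,b,k}$ with the following properties. Under $P_{n,b,k}$, $\beta=\beta_0+b/\sqrt n$ and study $k$ is exactly valid. Every estimator sequence satisfies*
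$$\sup_{b,k}\ \lim_{L\to\infty}\ \limsup_{n\to\infty}\ \mathcal R_{n,L}(P_{n,b,k})\ge\operatorname{tr}S^{-1}-D_\Lambda(\log K)-5r^{-1/3}\operatorname{tr}\Lambda .$$

## 5. Discussion

The guarantee available from external information of unknown validity depends on the spectrum of $\Lambda$ and on the description length $\log(1/w_A)$ of the valid set. Neither requires knowledge of the biases. Thus $D_{\Lambda_A}\{\log(1/w_A)\}$ can be used to compare lists of candidates, including group-wise and component-wise lists.

The results have several limits. The upper bounds on the gain concern least favorable reports, and a particular set of reports may allow more. The exact leading term is proved only for a common reduced model. For general lists, the bound (9) may lose a factor of up to $e$ as $r\to\infty$. The constant $C$ in Theorem 2(i) is large, so Theorem 1 and Theorem 2(iii) are the informative bounds for moderate $r$.

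The Gaussian results hold in all dimensions, but Theorem 3 keeps $q$ and $d$ fixed as $n$ grows. Safety refers to total quadratic risk and does not extend to individual coefficients. Finally, (7) can be approximated by simulation, but we have not studied its computational cost or numerical performance.

## Appendix: Proofs

### A.1. Elementary Bounds

**Lemma 1.** *Let $\Lambda\ne0$.*

*(a) $D_\Lambda(R)/e\le Q_\Lambda(R)\le D_\Lambda(R)$.*

*(b) $D_\Lambda(R)\ge r\nu$, and $D_\Lambda(R+x)\ge e^{-2x/r}D_\Lambda(R)$ for $x\ge0$.*

*(c) If $R\ge1$ and $\omega=\omega_\Lambda(R)$, then $Q_\Lambda(R)\ge(1-3\sqrt\omega)\operatorname{tr}\Lambda$ and $D_\Lambda(R)\le(1-\omega/2)\operatorname{tr}\Lambda$.*

*(d) Let $r>2$, let $T$ be any number with $T\operatorname{tr}\Lambda>2$, and define $t,\kappa_j,a_j$ from $T$ as in Section 2.3. Put $N_j=\lambda_j/(1+t\lambda_j)$. Then*
$$N_j\le\frac2{rT},\qquad a_j\le2\min(\lambda_j,1/T),\qquad a_j\le\big(1+\sqrt{6/r}\big)\kappa_j .$$

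*Proof.* (a) For the first inequality, take $T=e/\nu$ and use $\log(1+ex)\ge\min(x,1)+\log_+x$. For the second, use $\log(1+T\lambda_j)\le2R_j+T\lambda_je^{-2R_j}$ for $R_j\ge0$.

(b) We have $D_\Lambda/\nu=\sum_j\min(\lambda_j/\nu,1)\ge\sum_j\lambda_j/\lambda_1=r$. Differentiating (3) gives $D'_\Lambda=-2\nu\ge-2D_\Lambda/r$.

(c) Put $k=\lceil R\rceil$. Since $\sum_{j>k}\lambda_j^2\le\omega(\operatorname{tr}\Lambda)^2/k$,
$$\ell(T)\ge T(1-\omega)\operatorname{tr}\Lambda-T^2\omega(\operatorname{tr}\Lambda)^2/(2k).$$
Optimizing over $T$ gives $Q_\Lambda(R)\ge(1-\omega-2\sqrt\omega)\operatorname{tr}\Lambda$. For the bound on $D_\Lambda$, take $R_j=1/2$ for $j\le k$ and $R_j=0$ otherwise in (3).

(d) Since $N_j/N_1\ge\lambda_j/\lambda_1$, we have $rN_j\le rN_1\le\sum_iN_i=2/T$. By inspection $a_j-\kappa_j\le N_j$, and the second bound follows. The ratio $x=(a_j-\kappa_j)/\kappa_j$ satisfies both $x\le T\lambda_j$ and $x\le(2/r)\{1+1/(T\lambda_j)\}$. Hence $x^2\le(2/r)(1+x)$. This forces $x<2$, and therefore $x^2\le6/r$. ∎

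### A.2. A Hardy Inequality for Arrangements of Subspaces

Write $\mathcal E(u)=4\int_{\mathbb R^q}\|\nabla u\|^2$. When $u^2$ is a density, $\mathcal E(u)$ is its Fisher information $I(u^2)$.

**Lemma 2.** *Let $\varepsilon>0$. For each $A$ in a finite set, fix a point $x_A\in\mathbb R^q$, a positive semidefinite matrix $\Lambda_A$ with $r_A>2$, and numbers $w_A>0$, $R_A\ge0$ and $T_A>2/\operatorname{tr}\Lambda_A$. Assume $\sum_Aw_A\le1$. Define $V_A(x)$ by (4) and (5), with $T=T_A$ and $z_j=\sqrt{\lambda_j}\,e_j^T(x-x_A)$. Then*
$$\int\max_{\rho\in\mathcal P}\sum_A\rho_AV_A(x)\,u(x)^2\,dx\le(1+\varepsilon)\mathcal E(u)\qquad\text{for all }u\in C_c^\infty(\mathbb R^q).$$

*Proof.* Normalize $u$ so that $p=u^2$ is a density, and put $I=I(p)$. A subscript $s$ denotes convolution with $N(0,sI_q)$. For compactly supported densities $p,\mu$ and $s>0$, we use the standard facts (Stam 1959; Bakry and Émery 1985) that $I(p_s)\le I$ and
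$$\frac d{ds}I(p_s)=-\int\|\nabla^2\log p_s\|_F^2\,p_s,\qquad\frac d{ds}\mathrm{KL}(\mu_s\,\|\,p_s)=-\frac12\int\Big\|\nabla\log\frac{\mu_s}{p_s}\Big\|^2\mu_s. \tag{12}$$
These convolutions are positive and smooth, with Gaussian tails and logarithmic derivatives of polynomial growth. This justifies the integrations by parts below.

Choose a Borel maximizer $\rho(x)$ among the finitely many vertices of $\mathcal P$. For each $A$ with $\pi_A=\int\rho_Ap>0$, put
$$\mu=\mu^A=\rho_Ap/\pi_A,\qquad\mathcal H_A=\int_0^\infty\!\!\int\|\nabla^2\log p_s\|_F^2\,\mu_s\,dx\,ds.$$
Since $\sum_A\pi_A\mu^A_s\le p_s$, the first identity in (12) gives $\sum_A\pi_A\mathcal H_A\le I$. It therefore suffices to prove
$$\int V_A\,\mu\le\mathcal H_A+\varepsilon w_AI/\pi_A. \tag{13}$$
Fix $A$ and drop it from the notation. Choose coordinates in which $x_A=0$ and $e_j$ is the $j$th axis. Put $\sigma_j=\int x_j^2\mu>0$ and $J(s)=\int\|\nabla\log(\mu_s/p_s)\|^2\mu_s$.

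*Step 1: a lower bound for curvature plus entropy dissipation.* For $j\le m$, define
$$i_j=\int(\partial_j\log\mu_s)^2\mu_s,\qquad h_j=-\int(\partial_j^2\log p_s)\mu_s,\qquad J_j=\int\Big(\partial_j\log\frac{\mu_s}{p_s}\Big)^2\mu_s .$$
Integration by parts gives $h_j=\int(\partial_j\log p_s)(\partial_j\log\mu_s)\mu_s$. Two applications of the Cauchy–Schwarz inequality then give
$$i_j\le h_j+\sqrt{i_jJ_j}\le(1+Ti_j)^{1/2}(h_j^2+J_j/T)^{1/2}.$$
By the Cramér–Rao inequality, $i_j\ge1/(\sigma_j+s)$. Consequently
$$h_j^2+\frac{J_j}T\ge\frac{i_j^2}{1+Ti_j}\ge\frac1{(\sigma_j+s)(\sigma_j+s+T)} .$$
Also $\sum_jh_j^2\le\int\|\nabla^2\log p_s\|_F^2\mu_s$ and $\sum_jJ_j\le J$. Summing over $j$ and integrating over $s$ yields
$$\mathcal H+\frac1T\int_0^tJ(s)\,ds\ge\sum_j\phi(\sigma_j),\qquad\phi(\sigma)=\int_0^t\frac{ds}{(\sigma+s)(\sigma+s+T)}. \tag{14}$$

*Step 2: an upper bound for the dissipation.* Since $\mu_s\le we^Rp_s/\pi$, we have $\mathrm{KL}(\mu_s\|p_s)\le R+\log(w/\pi)$ for every $s>0$. The second identity in (12) gives
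$$\frac12\int_0^tJ(s)\,ds\le R+\int\mu_t\log\frac{wp_t}{\pi\mu_t}. \tag{15}$$

Let $\mathbf N=\operatorname{diag}(N_1,\dots,N_m,0,\dots,0)$, so that $\operatorname{tr}\mathbf N=2/T$, and let $\alpha=(1-2/r)(2/T)$. By Lemma 1(d), $\alpha\le\operatorname{tr}\mathbf N-2N_1$. Hence, for $\delta>0$, the James–Stein field $\xi(x)=\alpha\mathbf Nx/(\|\mathbf Nx\|^2+\delta)$ satisfies
$$2\operatorname{div}\xi-\|\xi\|^2\ge\alpha^2/(\|\mathbf Nx\|^2+\delta).$$
Expand $\int\|\nabla\log p_t+\xi\|^2p_t\ge0$, integrate by parts and let $\delta\downarrow0$. The result is
$$\int Hp_t\le I(p_t)\le I,\qquad H(x)=\alpha^2/\|\mathbf Nx\|^2 .$$

Apply $\log y\le y-1$ with $y=\varepsilon THwp_t/(2\pi\mu_t)$ to obtain
$$\int\mu_t\log\frac{wp_t}{\pi\mu_t}\le\frac{\varepsilon TwI}{2\pi}-1+\int\mu_t\log\frac2{\varepsilon TH}.$$
By (4) and the definition of $\alpha$,
$$\log\frac2{\varepsilon TH}=R^*-R+\log\frac{T\|\mathbf Nx\|^2}2\le R^*-R+\frac{T\|\mathbf Nx\|^2}2-1 .$$
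Moreover,
$$\int\|\mathbf Nx\|^2\mu_t=\sum_jN_j^2(\sigma_j+t)=\frac2T+\sum_jN_j^2(\sigma_j-\lambda_j^{-1}).$$
Substituting these three displays into (15) gives
$$\frac1T\int_0^tJ(s)\,ds\le\frac{\varepsilon wI}\pi+\frac{2(R^*-1)}T+\sum_jN_j^2(\sigma_j-\lambda_j^{-1}). \tag{16}$$

*Step 3: linearization.* The function $\phi$ is convex, so $\phi(\sigma_j)\ge\phi(\lambda_j^{-1})+\phi'(\lambda_j^{-1})(\sigma_j-\lambda_j^{-1})$. Direct integration gives
$$\sum_j\phi(\lambda_j^{-1})=\frac1T\sum_j\{\log(1+T\lambda_j)-\log(1+TN_j)\}\ge\frac{\ell(T)-2}T .$$
Since $\phi'(\sigma)=\{(\sigma+t)(\sigma+t+T)\}^{-1}-\{\sigma(\sigma+T)\}^{-1}$, we also have $N_j^2-\phi'(\lambda_j^{-1})=\lambda_ja_j$. Combining these facts with (14) and (16),
$$\mathcal H+\frac{\varepsilon wI}\pi\ge\frac{\ell(T)-2R^*}T+\sum_ja_j(1-\lambda_j\sigma_j)=\int V_A\,\mu .$$
This is (13). ∎

### A.3. From the Inequality to an Estimator

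The link between risk improvement and differential inequalities goes back to Brown (1971) and Stein (1981). The semigroup estimate below follows an argument of Simon (1980).

**Lemma 3.** *Let $V:\mathbb R^d\to[0,M]$ be Lipschitz. Suppose that*
$$\int V(y+Bx)u(x)^2dx\le\mathcal E(u)\qquad\text{for all }y\in\mathbb R^d,\ u\in C_c^\infty(\mathbb R^q). \tag{17}$$
*Then, for $\tau\ge2$, the estimator defined by (7) has gain at least $EV(\tilde\eta)-C(q,M)\tau^{-1}\log\tau$ at every $(b,\eta)$. There is also an estimator with gain at least $EV(\tilde\eta)$ at every $(b,\eta)$.*

*Proof.* Fix $y$, and write $f_s(x)=u_s(y+Bx)$ and $V=V(y+Bx)$. Let $P_s$ and $P^V_s$ be the semigroups generated by $4\Delta$ and $4\Delta+V$. By the Feynman–Kac formula, $f_s=P_s^V1$, $1\le f_s\le e^{Ms}$, and
$$f_s=1+\int_0^sP_{s-\sigma}(Vf_\sigma)\,d\sigma. \tag{18}$$
Differentiating the heat kernel in (18) shows that $\nabla f_s$ is bounded for $s\le\tau$. Then $Vf_\sigma$ is Lipschitz, and a second differentiation bounds $\nabla^2f_s$. Thus $\partial_sf_s=4\Delta f_s+Vf_s$ holds classically.

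By (17), $P_s^V$ is a contraction on $L^2$. Also $\|P_1^V\|_{L^2\to L^\infty}\le e^M\|P_1\|_{L^2\to L^\infty}$. If $O$ is the centered ball of radius $L\tau$, it follows that
$$P_\tau^V1_O(0)\le C(L\tau)^{q/2},\qquad P_\tau^V1_{O^c}(0)\le e^{M\tau}\Pr(\|W_\tau\|>L\tau).$$
The second bound is at most one for a suitable $L=L(q,M)$. Hence $\log u_\tau(y)\le C(q,M)\log\tau$ for every $y$.

The field $\xi_s=2\nabla\log f_s$ satisfies
$$-2\operatorname{div}\xi_s-\|\xi_s\|^2=-4\Delta f_s/f_s=V-\partial_s\log f_s .$$
Average over $s\in[0,\tau]$ and use convexity of the squared norm. For $\xi(x)=\psi_\tau(y+Bx)$ this gives
$$-2\operatorname{div}\xi-\|\xi\|^2\ge V-C\tau^{-1}\log\tau. \tag{19}$$
Now let $x=S(\tilde b-b)\sim N(0,S)$. Then $y=\tilde\eta-Bx$ is independent of $x$. Conditionally on $y$, Stein's identity gives $E(\tilde b-b)^T\xi(x)=E\operatorname{div}\xi(x)$. The gain is therefore the expectation of the left side of (19), which proves the first claim.

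For the second claim, fix the known projection of $\eta$ on the null space of $\Sigma$. The remaining laws of $\tilde\eta$ are mutually absolutely continuous. By the risk bound, $(\psi_\tau)_{\tau=2,3,\dots}$ is bounded in $L^2$ under any one of them. Weak compactness and Mazur's lemma provide convex combinations of its tails that converge almost surely to some $\psi$. Convexity of the loss and Fatou's lemma show that $\tilde b+\psi(\tilde\eta)$ has gain at least $EV(\tilde\eta)$. ∎

**Proof of Theorem 1.** The maximum in (6) is unchanged when each $V_A$ is replaced by $V_A^+$. Hence $V$ is nonnegative and Lipschitz, and Lemma 1(d) gives $V\le3\max_A\operatorname{tr}\Lambda_A$.

Since $v_A(y)$ lies in the range of $\Lambda_A$, we can write $v_A(y+Bx)=\Lambda_A(x-x_A)$ for some $x_A$ depending on $y$. Thus $z_j(y+Bx)=\sqrt{\lambda_j}\,e_j^T(x-x_A)$, and Lemma 2 gives (17). For every fixed $\rho\in\mathcal P$,
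$$(1+\varepsilon)EV(\tilde\eta)\ge\sum_A\rho_AEV_A(\tilde\eta)=\sum_{A:\,r_A>2}\rho_A\sum_j(\kappa_{Aj}-a_{Aj}\zeta_{Aj}^2).$$
Lemma 3 and Lemma 1(d) now give (8) and the statement about $\hat b_\tau$.

Safety is the case $\rho=0$. With the default $R_A$, every point mass belongs to $\mathcal P$, and (9) follows from Lemma 1(a) and (b). For $\varepsilon=1/3$, the constant in (9) increases with $r$ and equals $1/(12e)$ at $r=3$. Under near validity and $r\ge3$, each expression in braces in (8) is at least $1-(1+\sqrt2)/4$. The product of these two numbers exceeds $1/100$. ∎

### A.4. Proof of Theorem 2

Let $R=\log K$, take $\nu$ from (3), and put $\nu_j=\min(\lambda_j,\nu)$. Then
$$\sum_j\nu_j=D,\qquad\sum_j\log(\lambda_j/\nu_j)=2R.$$
Put $\delta=r^{-1/3}$. To verify (17) we use coordinates along the $e_j$, in which $z_{kj}=\sqrt{\lambda_j}(x_j-x_{kj})$ for some points $x_1,\dots,x_K$.

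**Lower bound in (i).** Define $\Phi_k=\sum_j\nu_j(2-z_{kj}^2)$ and $\Phi=\max_k\Phi_k$. We first show that
$$\int\Phi u^2\le\mathcal E(u)\qquad\text{for all compactly supported Lipschitz }u. \tag{20}$$
Normalize $u$, let $X$ have density $u^2$, and let $\hat k$ be the first index that maximizes $\Phi_k(X)$. Write $h$ for differential entropy and $I_j=4\int(\partial_ju)^2$.

Stam's (1959) inequality states that a density on $\mathbb R$ has Fisher information at least $2\pi e\,e^{-2h}$. This quantity is at least $\nu_j\{1+\log(2\pi e/\nu_j)-2h\}$. Apply this bound to the law of $X_j$ given the other coordinates. Since conditioning reduces entropy,
$$I_j\ge\nu_j\{1+\log(2\pi e/\nu_j)-2h(X_j\mid X_1,\dots,X_{j-1})\}.$$
Let $\iota_j\ge0$ be the mutual information between $\hat k$ and $X_j$ given $X_1,\dots,X_{j-1}$. The chain rule gives $\sum_j\iota_j\le R$. Comparison with a normal density of variance $1/\lambda_j$ gives
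$$h(X_j\mid X_1,\dots,X_{j-1})\le h(X_j\mid\hat k)+\iota_j\le\tfrac12\log(2\pi/\lambda_j)+\tfrac12Ez_{\hat kj}^2+\iota_j .$$
Summing over $j$,
$$\mathcal E(u)\ge E\Phi(X)+\sum_j\nu_j\log(\lambda_j/\nu_j)-2\sum_j\nu_j\iota_j .$$
The first sum equals $2\nu R$, and the subtracted term is at most $2\nu R$. This proves (20).

Safety requires a nonnegative potential, so we next replace $\Phi$ by $\Phi^+$. Assume for now that $D>2\delta\operatorname{tr}\Lambda$, which forces $\delta<1/2$ and $r>8$. Let $O=\{\Phi>-\delta D\}$. On $O$, the maximizing index satisfies $\sum_j\nu_jz_{kj}^2\le3D$.

Apply Lemma 2 to the points $x_k$ with the matrix $\alpha\Lambda$, taking
$$\alpha=1/300,\quad T=25/(\alpha\nu),\quad w_k=1/K,\quad R_k=R,\quad\varepsilon=1/3 .$$
For this matrix, $\ell(T)=\sum_j\log(1+25\lambda_j/\nu)\ge2R+(\log25)D/\nu$. By Lemma 1(b), $2R^*\le2R+6\log3\le2R+(\log9)D/\nu$. By Lemma 1(d), $a_j\le2\alpha\nu_j$. The potential in Lemma 2 is therefore at least $\alpha D/25-6\alpha^2D=D/15000$ on $O$, and it is nonnegative everywhere. Hence
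$$D\int_Ou^2\le20000\,\mathcal E(u),\qquad u\in C_c^\infty. \tag{21}$$

Let $\chi=\min[1,\{1+\Phi/(\delta D)\}_+]$. Then $\Phi\chi^2\ge\Phi^+-\delta D1_O$. Almost everywhere on $O$,
$$\|\nabla\Phi\|^2=4\sum_j\nu_j^2\lambda_jz_{kj}^2\le12\nu\lambda_1D .$$
Apply (20) to $\chi u$, and use $\|\nabla(\chi u)\|^2\le(1+\delta)\|\nabla u\|^2+(2/\delta)\|\nabla\chi\|^2u^2$. This gives
$$\int\Phi^+u^2\le(1+\delta)\mathcal E(u)+\Big(\delta+\frac{96\nu\lambda_1}{\delta^3D^2}\Big)D\int_Ou^2 .$$
Here $\nu/D\le1/r=\delta^3$ and $\lambda_1/D\le1/(\delta r)=\delta^2$. By (21), the right side is at most $(1+C_0\delta)\mathcal E(u)$ with $C_0=2\times10^6$.

Consequently, with no assumption on $D$, the function
$$V=\min\Big\{1,\Big(\frac D{\delta\operatorname{tr}\Lambda}-2\Big)_+\Big\}\,\frac{\max_k\Phi_k^+}{1+C_0\delta} \tag{22}$$
satisfies (17), and Lemma 3 gives a safe estimator. Suppose that study $k$ is valid, so that $E\Phi_k=D$. If $D\ge3\delta\operatorname{tr}\Lambda$, the gain is at least $D/(1+C_0\delta)\ge D-C_0\delta\operatorname{tr}\Lambda$. Otherwise this last bound is negative and follows from safety.

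**Lower bounds in (ii) and (iii).** The lower bound in (ii) is Theorem 1(ii) with equal weights.

For (iii), we use the sharp Sobolev inequality on $\mathbb R^r$ (Aubin 1976; Talenti 1976). With $\Gamma$ denoting the gamma function in this paragraph, it reads
$$\int\|\nabla u\|^2\ge S_r\|u\|_{2r/(r-2)}^2,\qquad S_r=\pi r(r-2)\Big\{\frac{\Gamma(r/2)}{\Gamma(r)}\Big\}^{2/r}.$$
Stirling's formula, whose remainder is decreasing, gives $\Gamma(r/2)/\Gamma(r)\ge\{e/(2r)\}^{r/2}$. Hence $4S_r\ge2\pi e(r-2)$. Take
$$V=er\lambda K^{-2/r}\max_k\exp\{-\|z_k\|^2/(r-2)\}.$$
Bounding the maximum in $V^{r/2}$ by a sum gives $\|V\|_{L^{r/2}(\mathbb R^r)}\le2\pi e(r-2)$. Hölder's inequality in the first $r$ coordinates then gives (17). If some study is valid,
$$EV\ge er\lambda K^{-2/r}\{1+2/(r-2)\}^{-r/2}\ge(r-2)\lambda K^{-2/r}.$$
Lemma 3 completes the proof of (iii).

**A Bayes bound.** Define $v$ and $z$ from $B_0,\Sigma_0$ as in Section 2.2. For $\zeta\in\mathbb R^m$, put $\vartheta(\zeta)=\sum_j\zeta_j\lambda_j^{-1/2}B_0e_j$. In this family, $z(\tilde\vartheta)\sim N(\zeta,I_m)$ is a sufficient reduction of $\tilde\vartheta$. The statistic $\tilde b-v(\tilde\vartheta)$ is independent of $\tilde\vartheta$, with law $N(b',S^{-1}-\Lambda)$, where $b'=b-v(\vartheta)$.

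Give $\zeta$ a compactly supported prior $\Pi$. Give $b'$ an independent normal prior whose variance tends to infinity. By the identity of Brown (1971), the Bayes risk tends to
$$\operatorname{tr}(S^{-1}-\Lambda)+\sum_j\lambda_j\{1-I_j(\Pi)\},$$
where $I_j(\Pi)\le1$ is the Fisher information of $\Pi*N(0,I_m)$ in coordinate $j$. Thus every estimator, randomized or not, satisfies
$$\inf_{b,\ \zeta\in\operatorname{supp}\Pi}\mathcal G\le\sum_j\lambda_jI_j(\Pi). \tag{23}$$

**Upper bound in (ii).** Let $k_j=\lfloor(\lambda_j/\nu_j)^{1/2}\rfloor$, so that $\prod_jk_j\le K$. Place the reports at $\vartheta(\zeta)$ for $\zeta\in\prod_j\{1,\dots,k_j\}$, repeating reports if necessary. Some study is nearly valid at every point of $\prod_j[1/2,k_j+1/2]$.

Let $\Pi$ be the product of the squared-cosine densities on these intervals, which have Fisher information $4\pi^2/k_j^2$. Convolution reduces Fisher information, so
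$$\lambda_jI_j(\Pi)\le\nu_j(k_j+1)^2\min(1,4\pi^2/k_j^2)\le52\nu_j .$$
Now apply (23).

**Upper bound in (i).** We combine a random-coding bound (cf. Hayashi 2006) with the relation between entropy and estimation error. Peleg, Sanderovich, and Shamai (2007) used this relation in a similar way for good codes.

By (23), $\Gamma(K)\le\operatorname{tr}\Lambda$, so we may assume $\delta\le1/5$. Put $s_j=\lambda_j/\nu_j-1$. Draw a codebook $\mathcal C=(\zeta^1,\dots,\zeta^K)$ of independent $N\{0,(1-\delta)^2\operatorname{diag}(s_j)\}$ vectors. Let $\Pi_{\mathcal C}$ be uniform on the codebook, and draw $\zeta$ from $\Pi_{\mathcal C}$.

Put $t_0=\delta/\lambda_1$. For $0\le t\le t_0$, let $X_t$ be $\zeta$ plus independent normal noise with coordinate variances $1-(t_0-t)\lambda_j$. By de Bruijn's identity, the derivative of $h(X_t\mid\mathcal C)$ is half the $\lambda$-weighted Fisher information of $X_t$ given $\mathcal C$, and this derivative is nonincreasing. Therefore
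$$E\sum_j\lambda_jI_j(\Pi_{\mathcal C})\le\frac2{t_0}\{h(X_{t_0}\mid\mathcal C)-h(X_0\mid\mathcal C)\}\le\frac2{t_0}\{h(X_{t_0})-h(X_0)+\mathcal I\}, \tag{24}$$
where $\mathcal I$ is the mutual information between $\mathcal C$ and $X_0$.

Unconditionally, $X_t$ is normal with independent coordinates, and $\operatorname{var}X_{0j}\ge(1-\delta)^2\lambda_j/\nu_j$. Hence
$$\frac2{t_0}\{h(X_{t_0})-h(X_0)\}\le\sum_j\frac{\lambda_j}{\operatorname{var}X_{0j}}\le\frac D{(1-\delta)^2}\le D+3\delta\operatorname{tr}\Lambda. \tag{25}$$

To bound $\mathcal I$, let $i(\zeta,x)$ be the logarithm of the ratio of the density of $X_0$ given $\zeta$ to its marginal density. Write $i=i(\zeta,X_0)$. Jensen's inequality over the $K-1$ unused codewords gives
$$\mathcal I=E\log\Big\{K^{-1}\sum_ke^{i(\zeta^k,X_0)}\Big\}\le E\log(1+e^{i-R})\le\log2+E(i-R)_+ .$$
The signal-to-noise ratio $s_j'$ of $X_{0j}$ is at most $(1-\delta)s_j$. A normal calculation gives
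$$Ei=\tfrac12\sum_j\log(1+s_j'),\qquad\operatorname{var}i=\sum_j\frac{s_j'}{1+s_j'}.$$
Since $R=\frac12\sum_j\log(1+s_j)$,
$$R-Ei\ge\frac12\sum_j\frac{s_j-s_j'}{1+s_j}\ge\frac\delta2\operatorname{var}i .$$
The inequality $(x-a)_+\le x^2/(4a)$ for $a>0$ now gives $E(i-R)_+\le1/(2\delta)$; the case $\operatorname{var}i=0$ is immediate. Thus
$$2\mathcal I/t_0\le2\lambda_1/\delta^2=2\delta\operatorname{tr}\Lambda.$$
By (24) and (25), some codebook has $\sum_j\lambda_jI_j(\Pi_{\mathcal C})\le D+5\delta\operatorname{tr}\Lambda$. Take $c_k=\vartheta(\zeta^k)$ and apply (23). ∎

### A.5. Proof of Corollary 1

(i) Since $\omega_\Lambda(\log N)\ge1/r$, we have $r_{\min}=\min_Ar_A\to\infty$. Take equal weights and $\varepsilon=1/r_{\min}$. Then
$$\omega_{\Lambda_A}(R_A^*)\le\omega_{\Lambda_A}(\log N)+(R_A^*-\log N+1)/r_A\to0$$
uniformly in $A$. Apply (9) and Lemma 1(c).

(ii) Recall that $\Gamma_{\rm safe}\le\Gamma\le\operatorname{tr}\Lambda$. The third statement therefore implies the first by part (i), and the first implies the second. Finally, Theorem 2(i) and Lemma 1(c) give
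$$\Gamma(K)/\operatorname{tr}\Lambda\le1-\omega_\Lambda(\log K)/2+5r^{-1/3},$$
so the second statement implies the third. ∎

### A.6. Proof of Theorem 3

(i) Let $V^\circ$ be the modified potential. It is Lipschitz in $y$ and satisfies $0\le V^\circ\le V$, so (17) still holds. If $\|\eta_A\|\le L$, then $\Pr(\|\tilde\eta_A\|>\tau)\le C(1+L^2)/\tau^2$. By Lemma 3, the gain of $\psi_\tau^\circ$ in experiment (1), with covariance $\Xi(P)$ and $\eta=\sqrt n\gamma$, is at least
$$\mathcal G_{n,L}(P)-C\tau^{-1}\log\tau-C(1+L^2)\tau^{-2}, \tag{26}$$
with $C$ independent of $P$ and $n$.

We next show that, for fixed $\tau$, the function $\psi_\tau^\circ(y;\Xi)$ is bounded and uniformly continuous. Here $y$ ranges over $\mathbb R^d$, and $\Xi$ ranges over a small compact neighborhood, among covariance matrices, of the set in Assumption 1.

On $\{r>2\}$, the numbers $T$ and $t$ are continuous in $\Lambda$. The sum $\sum_ja_jz_j^2$ is a quadratic form in $v_A(y)$ whose matrix is a continuous spectral function of $\Lambda$, because $a_j/\lambda_j$ extends continuously to $\lambda_j=0$. Moreover, $V_A^+\le3\sum_j\min(\lambda_j,1/T)$. This bound vanishes as $\Lambda\to0$, and also as $r\downarrow2$, since then $T\to\infty$. So $V_A^+$ is jointly continuous in $(y_A,\Xi)$.

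After the cutoff, each term has compact support in $y_A$. Hence $V^\circ$ is uniformly continuous. By (7), so is $u_s$, uniformly in $s\le\tau$. Differentiating (18) gives
$$\nabla_xu_s(y+Bx)\Big|_{x=0}=\int_0^s\frac{E\{W_{s-\sigma}\,(V^\circ u_\sigma)(y+BW_{s-\sigma})\}}{8(s-\sigma)}\,d\sigma .$$
The singularity is of the integrable order $(s-\sigma)^{-1/2}$, and $u_s\ge1$. The claimed continuity of $\psi_\tau^\circ$ follows.

For fixed $\tau$ and $L$, the truncated loss is therefore a bounded function of $\sqrt n(\tilde\beta-\beta_0,\tilde\gamma-\gamma)$ and $\hat\Xi$, uniformly equicontinuous over all values of $\sqrt n\gamma$. Weak convergence is uniform over such families. By Assumption 1 and a subsequence argument, $\mathcal R_{n,L}(P)$ differs from its Gaussian counterpart by $o(1)$, uniformly in $P$.

Choose integers $\tau_n\to\infty$ so slowly that this difference is eventually at most $1/\tau_n$ for all integers $L\le\tau_n$. Together with (26), this proves the claim for integer $L$, and monotonicity gives it for all $L$.

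For a common reduced model, the same argument applies to (22), with the cutoff applied to each $\Phi_k^+$. That potential is also jointly continuous. Indeed, $\sum_j\nu_jz_{kj}^2$ is the quadratic form in $v_k$ defined by the spectral function $\min(1,\nu/\lambda)$, and the potential is at most $2\operatorname{tr}\Lambda$.

(ii) Let $U_0=U(X,Z;\beta_0,\theta_0)$, and define $dF_a\propto\{1+\exp(-2a^TU_0)\}^{-1}dF_0$. The model indexed by $(\beta,a)$ is differentiable in quadratic mean at $(\beta_0,0)$. Its information is $\operatorname{diag}(S,\Omega)$, where $G$ and $\Omega$ now refer to $U$.

By the implicit function theorem, the equation $E_{F_a}U(X,Z;\beta,\theta)=0$ defines $\theta(\beta,a)$ locally, with derivative $-J^{-1}(G,\Omega)$, where $J=E\,\partial U/\partial\theta^T$. Since $\Omega$ is nonsingular, $(\beta,\theta)$ is a local parametrization. Its limit experiment is (10), with
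$$B_0=-J^{-1}GS^{-1},\qquad\Sigma_0=J^{-1}(GS^{-1}G^T+\Omega)J^{-T}.$$
The factor $J^{-1}$ cancels in $\Lambda$.

Take the $c_k$ from the upper bound in Theorem 2(i). For $n$ large, let $P_{n,b,k}$ have parameter $(\beta_0+b/\sqrt n,\theta_0+c_k/\sqrt n)$. Study $k$ is then exactly valid.

We may assume that the supremum in the theorem is finite. Then $\sqrt n(\hat\beta-\beta_0)$ is tight under one local sequence, and hence under all of them by contiguity. By Prohorov's theorem and Le Cam's third lemma, it converges in law along a subsequence, under every local parameter. These limit laws are the laws of a single randomized estimator in the limit experiment (van der Vaart 1998, Theorem 7.10). Applying (23) to that estimator, and letting $L\to\infty$ by monotone convergence, gives the bound. ∎

## References

Aubin, T. (1976), "Problèmes Isopérimétriques et Espaces de Sobolev," *Journal of Differential Geometry*, 11, 573–598.

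Bakry, D., and Émery, M. (1985), "Diffusions Hypercontractives," in *Séminaire de Probabilités XIX*, Berlin: Springer, pp. 177–206.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bhagwat, P., Strawderman, W. E., and George, E. I. (2026), "Proper Bayes Minimax Multiple Shrinkage Estimation," arXiv:2607.23717.

Brown, L. D. (1971), "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *The Annals of Mathematical Statistics*, 42, 855–903.

Chakraborty, A., and Maity, S. (2026), "The Statistical Cost of Adaptation in Multi-Source Transfer Learning," arXiv:2605.09471.

Chatterjee, N., Chen, Y.-H., Maas, P., and Carroll, R. J. (2016), "Constrained Maximum Likelihood Estimation for Model Calibration Using Summary-Level Information From External Big Data Sources," *Journal of the American Statistical Association*, 111, 107–117.

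Cheng, X., Liao, Z., and Shi, R. (2019), "On Uniform Asymptotic Risk of Averaging GMM Estimators," *Quantitative Economics*, 10, 931–979.

Cover, T. M., and Thomas, J. A. (2006), *Elements of Information Theory* (2nd ed.), Hoboken, NJ: Wiley.

Dalalyan, A. S., and Salmon, J. (2012), "Sharp Oracle Inequalities for Aggregation of Affine Estimators," *The Annals of Statistics*, 40, 2327–2355.

Felli, V., Marchini, E. M., and Terracini, S. (2007), "On Schrödinger Operators With Multipolar Inverse-Square Potentials," *Journal of Functional Analysis*, 250, 265–316.

George, E. I. (1986), "Minimax Multiple Shrinkage Estimation," *The Annals of Statistics*, 14, 188–205.

Han, P., Li, H., and Taylor, J. M. G. (in press), "Integrating External Summary Information via James-Stein Shrinkage," *Statistica Sinica*, doi:10.5705/ss.202025.0225.

Hansen, B. E. (2016), "Efficient Shrinkage in Parametric Models," *Journal of Econometrics*, 190, 115–132.

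Hayashi, M. (2006), "General Nonasymptotic and Asymptotic Formulas in Channel Resolvability and Identification Capacity and Their Application to the Wiretap Channel," *IEEE Transactions on Information Theory*, 52, 1562–1575.

Imbens, G. W., and Lancaster, T. (1994), "Combining Micro and Macro Data in Microeconometric Models," *The Review of Economic Studies*, 61, 655–680.

Leeb, H., and Pötscher, B. M. (2008), "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator," *Journal of Econometrics*, 142, 201–211.

Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Peleg, M., Sanderovich, A., and Shamai, S. (2007), "On Extrinsic Information of Good Binary Codes Operating Over Gaussian Channels," *European Transactions on Telecommunications*, 18, 133–139.

Simon, B. (1980), "Brownian Motion, $L^p$ Properties of Schrödinger Operators and the Localization of Binding," *Journal of Functional Analysis*, 35, 215–229.

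Stam, A. J. (1959), "Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon," *Information and Control*, 2, 101–112.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Talenti, G. (1976), "Best Constant in Sobolev Inequality," *Annali di Matematica Pura ed Applicata*, 110, 353–372.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Wang, R., and Lin, X. (2026), "Divide-and-Shrink: An Efficient and Heterogeneity-Agnostic Approach for Transfer Estimation Using Summary Statistics," arXiv:2606.08981.

Zhai, Y., and Han, P. (2022), "Data Integration With Oracle Use of External Information From Heterogeneous Populations," *Journal of Computational and Graphical Statistics*, 31, 1001–1012.
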